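# The Exact Asymptotic Error of Price-Controlled Information Fusion with CVaR Social Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller posts prices to a sequence of Bayesian social sensors and estimates a binary state from their public decisions. Each sensor minimizes the Conditional Value-at-Risk (CVaR) of its cost at level $\alpha$. We determine how accurate the estimate can be made.

Assume that no observation reveals the state and that the log-likelihood ratio of an observation is unbounded above. With risk-neutral sensors ($\alpha=1$), pricing makes the error probability decay exponentially. For every $\alpha<1$, we show that the least error after $n$ sensors, over all pricing policies and with subsidies allowed, is asymptotic to $\pi_0(1)\frac{1-\alpha}{\alpha}e^{-z_n}$. Here $\pi_0(1)$ is the prior probability of low quality, and $z_n=o(n)$ is the log-likelihood ratio generated by an *uncontrolled* herd. Charging the current expected quality, which is a martingale price sequence, attains this bound.

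For symmetric atomless log-likelihood ratios and a uniform prior, feedback improves on the best constant price by an explicit factor that depends only on $\alpha$. If the log-likelihood ratio is bounded and $\alpha<1$, no policy drives the error to zero.

## I. INTRODUCTION

Controlled information fusion with social sensors has three ingredients:

i.) Each sensor combines a private observation with the decisions of its predecessors.

ii.) It discloses only whether it uses a service at the posted price.

iii.) A controller adjusts that price, and so affects what each decision reveals.

Bhatt and Krishnamurthy [1] study this interaction for CVaR sensors with binary observations, building on the fixed-cost model of [2]. They describe reward-maximizing policies and argue that optimal prices form a super-martingale. We ask how much information *any* controller can fuse in their protocol, whatever its objective and however informative the observations.

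For risk-neutral sensors, control is powerful. Prices that follow the public belief remove informational cascades [3], incentives give consistent estimates [4], and a monopolist can prolong learning [5]. It is also known that risk aversion can create cascades, both at fixed costs [2] and at competitive prices [6].

Without control, unbounded observations lead to complete learning [7], but slowly [8], [9]. The closest work to ours is [8]. It introduces the recursion for $z_n$ used below, proves that $z_n=o(n)$, and finds the public log-likelihood ratio up to a factor $1+o(1)$ under regularity conditions. It leaves the asymptotics of the error probability open, even for Gaussian observations. That question requires the log-likelihood ratio up to an *additive* $o(1)$, together with a bound on rare late reversals of a herd.

More recently, [10] shows under a tail condition that disclosure and a finite budget of transfers cannot make inefficient learning efficient. That result concerns the agents' own mistakes. Ours concerns the fused estimate and imposes no budget.

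This paper makes three contributions. The first two assume that the log-likelihood ratio is finite and unbounded above, with no further regularity.

1. For $\alpha<1$, we prove a sub-exponential lower bound on the error of every pricing policy.
2. We show that a martingale price attains the bound, including its constant. The same price gives exponential decay at $\alpha=1$.
3. For symmetric atomless observations, we find the exact asymptotic error of every constant price in $(0,1)$. This gives the value of feedback and, for these observations, answers the question in [8].

### Organization and Main Results

Sec. II describes the sensors and the fusion objective.

Sec. III gives the lower bound (Theorem 1). It also gives an error floor for bounded observations, including the binary ones of [1] (Theorem 2).

Sec. IV shows that the lower bound is attained (Theorem 3) and compares it with constant prices (Theorem 4 and Corollary 5). All proofs are in the appendix.

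## II. CVaR SOCIAL LEARNING MODEL AND FUSION OBJECTIVE

The quality $x\in\{1\,(\text{Low}),2\,(\text{High})\}$ is drawn once from a prior $\pi_0$ with positive entries. The service is worth $0$ in state $1$ and $1$ in state $2$. We write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation given $x=i$. The notation $f_n\sim g_n$ means $f_n/g_n\to1$.

### A. Sensors and Pricing Protocol

The protocol is that of [1], with a general observation space and unrestricted prices.

1. *Price.* The controller posts $u_k\in\mathbb R$ to sensor $k$. A policy $\mu$ may use all past prices and actions, the horizon, and independent randomization.

2. *Observation.* Given $x=i$, the observations $y_k$ are independent with law $B_i$. Let $\lambda_k=\log\frac{dB_2}{dB_1}(y_k)$, let $\lambda$ be a generic copy, and put
$$F_i(t)=\mathbb P_i(\lambda<t),\qquad G_i(t)=1-F_i(t).$$

3. *Action.* The sensor combines $y_k$ with the public belief $\pi_{k-1}$ to form a private belief $\eta$. Declining ($a_k=1$) costs $0$. Utilizing ($a_k=2$) costs $u_k$ minus the worth of the service. The CVaR of this cost at level $\alpha\in(0,1]$ is its mean over the worst $\alpha$-fraction of outcomes, namely $u_k-W(\eta)$, where
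$$W(\eta)=\max\{0,\,1-\eta(1)/\alpha\}.\tag{1}$$
As in [1], ties favor utilizing. So $a_k=2$ exactly when $u_k\le W(\eta)$.

4. *Public belief.* The price and the action are made public, and Bayes' rule gives $\pi_k$. Let $\ell_k=\pi_k(2)/\pi_k(1)$.

Every sensor utilizes if $u_k\le0$, and none does if $u_k\ge1$. Such prices leave the belief unchanged. For $u_k=u\in(0,1)$, (1) gives
$$a_k=2\iff\lambda_k\ge\log\frac{\kappa_u}{\ell_{k-1}},\qquad \kappa_u=\frac1{\alpha(1-u)}-1.\tag{2}$$
As $u$ runs through $(0,1)$, $\kappa_u$ runs through $(\kappa,\infty)$, where
$$\kappa=\frac{1-\alpha}{\alpha}.$$

We call the right side of the inequality in (2) the *cutoff*. At cutoff $t$, utilizing multiplies the odds by $G_2(t)/G_1(t)\ge\max\{1,e^t\}$. Declining multiplies them by $e^{-\psi(t)}$, where
$$\psi(t)=\log\frac{F_1(t)}{F_2(t)}=-\log\mathbb E_1[e^\lambda\mid\lambda<t].\tag{3}$$
If $F_1(t)=0$, set $\psi(t)=-\operatorname{ess\,inf}\lambda$. The second expression in (3) shows that $\psi$ is nonincreasing and tends to $0$ at $+\infty$.

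### B. Fusion Objective

The Bayes error of the controller after $n$ sensors is
$$e_n(\mu)=\mathbb E\min\{\pi_n(1),\pi_n(2)\}=\pi_0(1)\,\mathbb E_1\min\{1,\ell_n\}.\tag{4}$$
Let $e_n^*=\inf_\mu e_n(\mu)$. Conditioning on the random seed shows that deterministic policies suffice.

Our reference sequence is
$$z_0=0,\qquad z_{n+1}=z_n+\psi(z_n).\tag{5}$$
It does not depend on $\alpha$. In the classical model ($\alpha=1$, constant price $1/2$, uniform prior), $e^{-z_n}$ is the public odds after $n$ consecutive refusals.

## III. LOWER BOUNDS FOR ALL PRICING POLICIES

*Assumptions*

- **(A1)** $B_1$ and $B_2$ are distinct and mutually absolutely continuous.
- **(A2)** $\lambda$ is unbounded above: $G_2(t)>0$ for every $t$.
- **(A3)** $\lambda$ has no atoms, and its law under $\mathbb P_2$ is the law of $-\lambda$ under $\mathbb P_1$.

Under (A1) and (A2), $\psi$ is strictly positive. Assumption (A3) is used only for constant prices.

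**Theorem 1.** *Under (A1) and (A2), for every $\alpha\in(0,1)$,*
$$\liminf_{n\to\infty}e^{z_n}e_n^*\ \ge\ \pi_0(1)\,\kappa .$$
*Moreover $z_n=o(n)$, so $\frac1n\log e_n^*\to0$.*

**Theorem 2.** *Assume (A1), $\alpha\in(0,1)$, and $\lambda_-\le\lambda\le\lambda_+$ almost surely for finite constants $\lambda_\pm$. For all $n$,*
$$e_n^*\ \ge\ \min\{\pi_0(1),\ \pi_0(2),\ \pi_0(1)\,\kappa\,e^{\lambda_--\lambda_+}\}.$$
*If $\lambda$ takes only the values $\lambda_\pm$, as in [1], some policy has $\lim_n e_n\le\pi_0(1)\,\kappa\,e^{-\lambda_+}$.*

*Discussion*

The obstruction is the flat part of (1). A sensor that assigns probability at least $\alpha$ to low quality values the service at exactly zero. No price distinguishes between two such sensors, and a subsidy makes both utilize. Once the public odds are far below $\kappa$, only observations strong enough to lift them back above $\kappa$ can be detected. This is the same constraint that slows an uncontrolled herd.

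Theorem 2 is the elementary form of this observation. Both theorems apply to every policy, including those of the self-interested and altruistic controllers of [1]. They rely on the protocol of Sec. II. In particular, they do not cover lotteries, concealed actions, or ties broken according to the private observation.

## IV. THE FAIR PRICE AND THE VALUE OF FEEDBACK

The *fair price* policy $\mu^{\mathrm f}$ posts $u_k=\pi_{k-1}(2)$, the expected worth of the service. These prices lie in $(0,1)$ and form a martingale.

**Theorem 3.** *Assume (A1).*

*Case 1.) Risk-averse. If $\alpha\in(0,1)$ and (A2) holds, then*
$$e_n(\mu^{\mathrm f})\ \sim\ e_n^*\ \sim\ \pi_0(1)\,\frac{1-\alpha}{\alpha}\,e^{-z_n}.$$

*Case 2.) Risk-neutral. If $\alpha=1$, then $e_n(\mu^{\mathrm f})\le q^n$, where*
$$q=\sqrt{F_1(0)F_2(0)}+\sqrt{G_1(0)G_2(0)}<1.$$

Write $e_n(u)$ for the error of the constant price $u$.

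**Theorem 4.** *Under (A1)–(A3), for every $\alpha\in(0,1]$ and $u\in(0,1)$,*
$$e_n(u)\ \sim\ \Big(\pi_0(1)\,\kappa_u+\frac{\pi_0(2)}{\kappa_u}\Big)e^{-z_n}.$$

**Corollary 5.** *Under (A1)–(A3), with a uniform prior,*
$$\inf_{0<u<1}\ \lim_{n\to\infty}\frac{e_n(u)}{e_n^*}=\begin{cases}1+\dfrac{\alpha^2}{(1-\alpha)^2},&0<\alpha\le\frac12,\\[2mm]\dfrac{2\alpha}{1-\alpha},&\frac12\le\alpha<1.\end{cases}$$

**Corollary 6.** *Let $B_1=N(-d/2,1)$ and $B_2=N(d/2,1)$ with $d>0$. Then $z_n=d\sqrt{2\log n}+d^2/2+o(1)$. Hence, for $\alpha\in(0,1)$,*
$$e_n^*\ \sim\ \pi_0(1)\,\frac{1-\alpha}{\alpha}\,e^{-d^2/2}\,e^{-d\sqrt{2\log n}}.$$

*Discussion*

The error exponent is discontinuous at risk neutrality. With Gaussian observations, error $\varepsilon$ is reached with $O(\log(1/\varepsilon))$ risk-neutral sensors. For any fixed $\alpha<1$, the best policy needs
$$\exp\Big((1+o(1))\,\frac{\log^2(1/\varepsilon)}{2d^2}\Big)$$
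sensors. At the two risk levels illustrated in [1], $\alpha=0.9$ and $\alpha=0.3$, the gains in Corollary 5 are $18$ and $58/49$. They are the same for every observation law satisfying (A1)–(A3).

Since the fair price is a martingale, requiring prices to be a super-martingale costs nothing in asymptotic accuracy. We do not claim that the fair price maximizes revenue.

Finally, take $\alpha=1$ and $u=1/2$. Then $a_n$ is the Bayes estimate of $x$ from $a_1,\dots,a_n$. Under (A1)–(A3), Theorem 4 therefore gives $\mathbb P(a_n\ne x)\sim e^{-z_n}$ in the classical herding model. Corollary 6 makes this explicit in the Gaussian case raised in [8].

## APPENDIX

The first lemma is an additive counterpart of the ratio comparison in [8, Lemma 9]. It needs no continuity, and it is uniform over controlled trajectories.

**Lemma 7.** *Let $\varphi:\mathbb R\to(0,\infty)$ be nonincreasing with limit $0$ at $+\infty$. Let $\Phi_n$ be the $n$-th iterate of $w\mapsto w+\varphi(w)$.*

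*(a) The sequence $\Phi_n(w)$ increases to infinity, is concave in $n$, and is $o(n)$.*

*(b) For $v,w\ge0$, we have $\Phi_n(w)-\Phi_n(v)\le\max\{w-v,\varphi(0)\}$.*

*(c) Given $v\in\mathbb R$ and $M,\epsilon>0$, there is an $N$ such that every sequence with*
$$c_0\le M,\qquad c_k\ge-M,\qquad c_{k+1}\le c_k+\varphi(c_k)\quad(k\ge0)$$
*satisfies $c_n\le\Phi_n(v)+2\epsilon$ for all $n\ge N$. In particular, $\Phi_n(w)-\Phi_n(v)\to0$ for all $v,w$.*

*Proof.* (a) A bounded orbit would have increments bounded away from zero, which is impossible. So the orbit diverges and its increments decrease to zero.

(b) A nonnegative gap between two orbits cannot increase. A negative gap increases by at most $\varphi(0)$ in one step.

(c) Put $v_n=\Phi_n(v)$ and $\Delta_n=\varphi(v_n)-\varphi(v_n+\epsilon)\ge0$. We first show that $\sum\Delta_n=\infty$.

Let $r=\lfloor\epsilon/\varphi(v_n)\rfloor$. For $k\ge n$ we have $v_{k+r}\le v_k+\epsilon$, so
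$$\sum_{k\ge n}\Delta_k\ \ge\ \sum_{k\ge n}\big[\varphi(v_k)-\varphi(v_{k+r})\big]=\sum_{k=n}^{n+r-1}\varphi(v_k)\ \ge\ r\,\varphi(v_n+\epsilon).$$
Since $r\varphi(v_n)\to\epsilon$, convergence of $\sum\Delta_n$ would force $\varphi(v_n+\epsilon)/\varphi(v_n)\to0$. Then $\Delta_n\sim\varphi(v_n)$, whose sum diverges by (a). This is a contradiction.

Choose $L$ with $\varphi(L)\le\epsilon$, and $N_0$ with $v_{N_0}\ge L+\varphi(-M)$. Let $g_n=c_n-v_n$ and $n\ge N_0$.

- If $g_n>\epsilon$, then $g_{n+1}\le g_n-\Delta_n$.
- If $g_n\le\epsilon$, then $g_{n+1}\le2\epsilon$. Indeed, $c_{n+1}\le v_n$ when $c_n\le L$, and $c_{n+1}\le c_n+\epsilon$ otherwise.

Also $g_{N_0}\le M+N_0\varphi(-M)-v$. So $g_n$ enters $(-\infty,2\epsilon]$ by a time that does not depend on the sequence, and stays there. Applying this to two orbits, in both orders, gives the last assertion. ∎

***Proof of Theorem 1:***

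Let $Z_k=\log(\kappa/\ell_k)$. By (2), the cutoff of any price in $(0,1)$ offered to sensor $k+1$ exceeds $Z_k$. Only a refusal at such a price can increase $Z$. Since $\psi$ is nonincreasing, every policy satisfies
$$Z_{k+1}\le Z_k+\psi(Z_k).\tag{6}$$
Under $\mathbb P_1$, $\ell_k$ is a nonnegative martingale. For $M>|Z_0|$, the maximal inequality gives
$$\mathbb P_1(\inf_kZ_k<-M)\le e^{-M-Z_0}.$$
Lemma 7(c), with $\varphi=\psi$, now gives an $N$ independent of the policy such that
$$\mathbb P_1(Z_n\le z_n+2\epsilon)\ge1-e^{-M-Z_0}\qquad(n\ge N).\tag{7}$$
By (4),
$$e_n^*\ge\pi_0(1)\,(1-e^{-M-Z_0})\min\{1,\kappa e^{-z_n-2\epsilon}\}.$$
Let $n\to\infty$, then $M\to\infty$ and $\epsilon\to0$. Lemma 7(a) gives $z_n=o(n)$. ∎

***Proof of Theorem 2:***

The odds can fall only through a refusal at a cutoff $t\le\lambda_+$. By (2), this requires $\ell>\kappa e^{-\lambda_+}$. By (3), the refusal multiplies $\ell$ by at least $e^{\lambda_-}$. Thus $\ell_n\ge\min\{\ell_0,\kappa e^{\lambda_--\lambda_+}\}$ on every path, and (4) gives the lower bound.

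In the binary case, choose cutoff $\lambda_+$ whenever $\ell>\kappa e^{-\lambda_+}$, which (2) permits. Post price $1$ otherwise. Until the barrier $\kappa e^{-\lambda_+}$ is reached, actions reveal observations, so $\log\ell$ is a random walk with negative drift under $\mathbb P_1$. It reaches the barrier almost surely. Bounded convergence in (4) finishes the proof. ∎

### Notation for the upper bounds

From here until the proof of Theorem 3, assume (A1) and (A2). We treat two cases together.

- **(F)** Fair price with $\alpha<1$. Put $Z_k=\log(\kappa/\ell_k)$ and $\tau(w)=\log(e^w+1/\alpha)$.
- **(C)** Constant price $u$, under (A3). Put $Z_k=\log(\kappa_u/\ell_k)$ and $\tau(w)=w$.

The fair price at odds $\ell$ has $\kappa_u=\kappa+\ell/\alpha$. So in both cases the next cutoff is $\tau(Z_k)$. The function $\tau$ is increasing, $\tau(w)\ge w$, and $\tau(w)-w\to0$ as $w\to\infty$.

Let $\varphi=\psi\circ\tau$, let $\Phi_n$ be as in Lemma 7, and put $b_n=\Phi_n(0)$. The process $Z$ is a Markov chain. From $w$, a refusal leads to $w+\varphi(w)$. Utilization leads to $-m(w)$, where
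$$m(w)=\log\frac{G_2(\tau(w))}{G_1(\tau(w))}-w\ \ge0.$$
A superscript $w$ denotes the starting point. The letter $C$ denotes constants that depend only on $B_1,B_2,\alpha$.

We record three facts.

*First,*
$$b_n-z_n\to0.\tag{8}$$
The sequence $b_n$ satisfies (6), so $\limsup(b_n-z_n)\le0$ by Lemma 7(c). Conversely, fix $\epsilon>0$. For large $n$ we have $\tau(z_n-\epsilon)\le z_n$, so $c_n=z_n-\epsilon$ satisfies $c_{n+1}\le c_n+\varphi(c_n)$. Lemma 7(c), started at a late index, gives $\limsup(z_n-b_n)\le\epsilon$.

*Second,* for $1\le t\le t'\le\infty$,
$$\mathbb P_2(t\le\lambda<t')\le2\,[\psi(t)-\psi(t')].\tag{9}$$
To see this, put $r=F_2/F_1\le1$ and $p_i=\mathbb P_i(t\le\lambda<t')$. Then $p_1\le p_2/2$, and
$$\psi(t)-\psi(t')\ \ge\ r(t')-r(t)=\frac{p_2-r(t)p_1}{F_1(t')}\ \ge\ \frac{p_2}{2}.$$

*Third,* (9) and the inequality $\psi\le-\log F_2\le G_2/F_2$ give
$$F_2(0)\,\psi(t)\le G_2(t)\le2\psi(t)\qquad(t\ge1).\tag{10}$$

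Fix a start $w\ge1$ and a horizon $n$. Along the path of consecutive refusals, write
$$w_k=\Phi_k(w),\quad t_k=\tau(w_k),\quad\varphi_k=\varphi(w_k),\quad m_k=m(w_k),\quad A_k=w_k+b_{n-k}-w_n.$$
Lemma 7(b) gives $A_k\ge-\varphi(0)$. Since $w_{k+1}-w_k=\varphi_k\le\varphi(0)$, comparison with integrals gives
$$\sum_{k:\,w_k\le s}\varphi_ke^{w_k}\le Ce^s,\qquad\sum_k\varphi_ke^{-3w_k/4}\le Ce^{-3w/4}.\tag{11}$$

The next lemma bounds the effect of reversing a long herd. It plays the role of the convolution estimate for subexponential distributions [11]. No tail condition is needed here. Where $\psi$ is nearly constant, (9) forces an observation that crosses the cutoff to be typically far above it, so that $m_k$ is large.

**Lemma 8.** *Let*
$$R_n(w)=\sum_{k=0}^{n-1}\varphi_k\exp\big(-\tfrac34\min\{m_k,w_k\}-\tfrac14A_k\big).$$
*Then $\sup_nR_n(w)\to0$ as $w\to\infty$.*

*Proof.* We first show that for every real $a$,
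$$\sum_{k<n:\ A_k\ge a}\varphi_k\,e^{-3m_k/4-A_k/4}\le Ce^{-a/4}.\tag{12}$$
We have $A_{k+1}-A_k=\varphi_k-s_k$, where $s_k=\varphi(b_{n-k-1})$. The sequence $\varphi_k$ is nonincreasing and $s_k$ is nondecreasing. So $A_k$ is concave, with increments of size at most $\varphi(0)$. Call $k$ *steep* if
$$|\varphi_k-s_k|\ge\tfrac12\varphi_ke^{-3m_k/4}.$$

i.) *Steep indices.* They contribute at most
$$2\sum_{k<n:\ A_k\ge a}|A_{k+1}-A_k|\,e^{-A_k/4}.$$
By concavity, the intervals between consecutive values of $A_k$ cover almost every point at most twice. The contribution is therefore at most $C\int_{a-\varphi(0)}^\infty e^{-s/4}ds\le Ce^{-a/4}$.

ii.) *Other indices.* For an integer $i\ge0$, let $S_i$ be the set of non-steep $k<n$ with $i\le m_k<i+1$. Suppose it is nonempty, with first element $f$ and last element $h$. With $\delta=\frac12e^{-3i/4}$,
$$(1-\delta)\varphi_f\le s_f\le s_h\le(1+\delta)\varphi_h,\qquad\text{so}\qquad\varphi_f-\varphi_h\le4\delta\varphi_h.\tag{13}$$
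Let $S'=\{k\in S_i:w_k\le w_h-i\}$. By the definition of $m_k$,
$$G_2(t_k)e^{-m_k}=e^{w_k}G_1(t_k)=\mathbb E_2[e^{w_k-\lambda};\,\lambda\ge t_k].$$
Hence
$$\sum_{k\in S'}\varphi_kG_2(t_k)e^{-m_k}=\mathbb E_2\sum_{k\in S':\ t_k\le\lambda}\varphi_ke^{w_k-\lambda}.$$
The inner sum vanishes if $\lambda<t_f$. By (11), it is always at most $C$, and it is at most $Ce^{-i}$ if $\lambda\ge t_h$. Using (9), (10) and (13), the right side is at most
$$C\big[\mathbb P_2(t_f\le\lambda<t_h)+e^{-i}G_2(t_h)\big]\le Ce^{-3i/4}\varphi_h.$$
By (10), the left side is at least $F_2(0)\,\varphi_h\,e^{-i-1}\sum_{k\in S'}\varphi_k$. Therefore $\sum_{k\in S'}\varphi_k\le Ce^{i/4}$.

The remaining indices of $S_i$ have $w_h-i<w_k\le w_h$, so their $\varphi_k$ sum to at most $i+\varphi(0)$. Thus $S_i$ contributes at most $Ce^{-i/2}e^{-a/4}$ to (12). Summing over $i$ proves (12).

Now fix an integer $J\ge1$ and split $R_n(w)$ into three parts.

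- Terms with $m_k>w_k$ sum to at most $Ce^{-3w/4}$, by (11).
- Terms with $n-k<J$ sum to at most $CJ\varphi(w)$.
- For the other terms, apply Lemma 7(b) to the points $\Phi_J(w_k)$ and $b_J$. This gives
$$w_n-b_{n-k}\le\max\{w_k+J\varphi(w)-b_J,\ \varphi(0)\}.$$
Hence $A_k\ge\min\{b_J-J\varphi(w),\,w-\varphi(0)\}$, which is at least $b_J-1$ for large $w$. So (12) applies with $a=b_J-1$.

It follows that $\limsup_{w\to\infty}\sup_nR_n(w)\le Ce^{-b_J/4}$. Let $J\to\infty$. ∎

**Lemma 9.** *Let $V_n(w)=\mathbb E_1^w\min\{1,e^{-Z_n}\}$. For every real $w$,*
$$\limsup_{n\to\infty}e^{z_n}V_n(w)\le\begin{cases}1&\text{in case (F)},\\1+e^{-w}&\text{in case (C)}.\end{cases}$$

*Proof.* The likelihood ratio of the first $n$ actions is $d\mathbb P_2^w/d\mathbb P_1^w=e^{w-Z_n}$. In particular, $V_n(w)\le e^{-w}$. Define
$$U_n=\max_{j\le n}\ \sup_{w\ge0}\ e^{\Phi_j(w)}V_j(w),\qquad\text{so that}\qquad1\le U_n\le e^{n\varphi(0)}.$$
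The main task is to show that $U_n$ is bounded.

i.) *Exit times.* For $M\ge0$, let $\theta_M$ be the first $k\ge0$ with $Z_k\ge M$ in case (F), or with $|Z_k|\ge M$ in case (C).

In case (F), the cutoff $t$ lies in $(0,\tau(M))$ before $\theta_M$. On that interval,
$$G_2(t)-G_1(t)=\mathbb E_2[1-e^{-\lambda};\,\lambda\ge t]$$
is bounded away from zero. By the arithmetic-geometric mean inequality and compactness, there is $q_M<1$ such that, before $\theta_M$,
$$\mathbb E_1[e^{-(Z_{k+1}-Z_k)/4}\mid Z_k]=F_1(t)^{3/4}F_2(t)^{1/4}+G_1(t)^{3/4}G_2(t)^{1/4}\le q_M.$$
Iterating gives
$$\mathbb P_1^w(\theta_M>j)\le e^{(M-w)/4}q_M^{\,j}.\tag{14}$$

In case (C), $\lambda$ is unbounded in both directions. Inside $(-M,M)$, a refusal has probability at least $\min_iF_i(-M)>0$ and raises $Z$ by at least $\psi(M)$. So $\theta_M$ has a geometric tail under both $\mathbb P_1^w$ and $\mathbb P_2^w$, uniformly in $w$.

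ii.) *Negative starting points.* For $m\ge0$ and $j\le n$, we claim that
$$V_j(-m)\le\begin{cases}CU_n\,e^{m/4-b_j}&\text{in case (F)},\\U_n\,e^{m-\Phi_j(m)}&\text{in case (C)}.\end{cases}\tag{15}$$

In case (F), stop at $\theta=\theta_0$. On $\{\theta\le j\}$, Lemma 7(b) and the concavity of $b$ give
$$\Phi_{j-\theta}(Z_\theta)\ge b_{j-\theta}-\varphi(0)\ge b_j-b_\theta-\varphi(0).$$
On $\{\theta>j\}$ we have $1\le e^{b_\theta-b_j}$. The Markov property therefore gives
$$V_j(-m)\le CU_ne^{-b_j}\,\mathbb E_1^{-m}e^{b_\theta}.$$
The last expectation is at most $Ce^{m/4}$, by (14) and $b_j=o(j)$.

In case (C), (A3) implies that $-Z$ under $\mathbb P_2^w$ has the law of $Z$ under $\mathbb P_1^{-w}$. A change of measure gives
$$V_j(-m)=e^mV_j(m),\tag{16}$$
and (15) follows.

iii.) *Large starting points.* Let $w\ge1$. Decomposing at the first utilization gives
$$V_n(w)\le e^{-w_n}+\sum_{k<n}G_1(t_k)\,V_{n-k-1}(-m_k).$$
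By (10), $G_1(t_k)\le2\varphi_ke^{-w_k-m_k}$. Apply (15). Replacing $n-k-1$ by $n-k$ in its exponents costs a factor of at most $e^{\varphi(0)}$. After multiplication by $e^{w_n}$, the $k$-th term is at most $CU_n\varphi_ke^{-D_k}$, where
$$D_k=\begin{cases}\frac34m_k+A_k&\text{in case (F)},\\w_k+\Phi_{n-k}(m_k)-\Phi_{n-k}(w_k)&\text{in case (C)}.\end{cases}$$
In case (C), Lemma 7(b) gives both $D_k\ge A_k-\varphi(0)$ and $D_k\ge\min\{m_k,w_k\}-\varphi(0)$. In case (F), recall that $A_k\ge-\varphi(0)$. So in both cases,
$$D_k\ge\tfrac34\min\{m_k,w_k\}+\tfrac14A_k-\varphi(0).$$
Thus $e^{w_n}V_n(w)\le1+CU_nR_n(w)$. By Lemma 8, there are numbers $\varepsilon_M\to0$ such that
$$V_j(w)\le(1+\varepsilon_MU_n)\,e^{-\Phi_j(w)}\qquad(w\ge M\ge1,\ j\le n).\tag{17}$$

iv.) *Boundedness of $U_n$.* Let $\theta=\theta_M$ and $\omega=\max\{1,e^{-Z_\theta}\}$. The Markov property, (16) and (17) give, for any $w$ and $j\le n$,
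$$V_j(w)\le(1+\varepsilon_MU_n)\,\mathbb E_1^w\big[\omega\,e^{-\Phi_{j-\theta}(|Z_\theta|)};\,\theta\le j\big]+\mathbb P_1^w(\theta>j).\tag{18}$$
In case (F), $\omega=1$. In case (C), a change of measure gives, for every $g\ge0$,
$$\mathbb E_1^w[\omega\,g(\theta)]\le\mathbb E_1^wg(\theta)+e^{-w}\,\mathbb E_2^wg(\theta).\tag{19}$$
By Lemma 7(b), on $\{\theta\le j\}$,
$$b_j-\Phi_{j-\theta}(|Z_\theta|)\le\varphi(0)+b_j-b_{j-\theta}\le\varphi(0)+b_\theta.\tag{20}$$

Fix $M$ and consider $w\in[0,M]$. By part i.), $\theta$ is stochastically bounded by a single variable with a geometric tail. The quantity $b_j-b_{(j-\theta)^+}$ is nondecreasing in $\theta$, is at most $b_\theta=o(\theta)$, and tends to zero as $j\to\infty$. Dominated convergence and (19) give
$$\mathbb E_1^w\big[\omega\,e^{b_j-b_{(j-\theta)^+}}\big]\le2+o(1),\qquad e^{b_j}\,\mathbb P_1^w(\theta>j)=o(1),$$
uniformly in $w\in[0,M]$. Lemma 7(c) also gives $\Phi_j(w)\le b_j+1$ for large $j$, uniformly in these $w$.

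By (18) and (20), there is therefore an $N(M)$ such that
$$e^{\Phi_j(w)}V_j(w)\le K(1+\varepsilon_MU_n)\qquad(0\le w\le M,\ N(M)\le j\le n),$$
where $K=3e^{1+\varphi(0)}$ does not depend on $M$. Choose $M$ with $K\varepsilon_M\le1/2$. Together with (17), this yields
$$U_n\le\max\{U_{N(M)},\ K+U_n/2\}.$$
Since each $U_n$ is finite, $U=\sup_nU_n<\infty$.

v.) *The constant.* Fix any real $w$ and any $M\ge1$. Lemma 7 gives $b_n-\Phi_{n-\theta}(|Z_\theta|)\to0$ almost surely. By (19), (20) and part i.), dominated convergence applies in (18). Hence
$$\limsup_ne^{b_n}V_n(w)\le(1+\varepsilon_MU)\,\mathbb E_1^w\omega.$$
Here $\mathbb E_1^w\omega=1$ in case (F), and $\mathbb E_1^w\omega\le1+e^{-w}$ in case (C). Let $M\to\infty$ and use (8). ∎

***Proof of Theorem 3:***

In both (F) and (C), Lemma 9 shows that $Z_n\to\infty$ in $\mathbb P_1^w$-probability. Both chains satisfy (6), and hence (7). Therefore, for every $w$ and every $L\ge0$,
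$$\liminf_ne^{z_n}\,\mathbb E_1^w[e^{-Z_n};\,Z_n\ge L]\ge1.\tag{21}$$

*Case 1.)* Let $w=Z_0$. We have
$$V_n(w)=\mathbb E_1[e^{-Z_n};\,Z_n\ge0]+\mathbb P_1(Z_n<0).$$
Lemma 9 and (21) force $\mathbb P_1(Z_n<0)=o(e^{-z_n})$. By (4),
$$e_n(\mu^{\mathrm f})\le\pi_0(1)\big[\kappa V_n(w)+\mathbb P_1(Z_n<0)\big]\le(1+o(1))\,\pi_0(1)\,\kappa\,e^{-z_n}.$$
Theorem 1 supplies the reverse inequality for $e_n^*\le e_n(\mu^{\mathrm f})$.

*Case 2.)* When $\alpha=1$, the fair price has cutoff $0$ at every belief. The actions are then conditionally independent and identically distributed, and $G_2(0)>G_1(0)$ by (A1). So $q<1$. Using $\min\{1,\ell\}\le\sqrt\ell$ in (4) gives $e_n\le\sqrt{\pi_0(1)\pi_0(2)}\,q^n$. ∎

***Proof of Theorem 4:***

Let $w=\log(\kappa_u/\ell_0)$ and $L=1+|\log\kappa_u|$. Symmetry and a change of measure give
$$\mathbb P_1^w(Z_n\le-L)=e^{-w}\,\mathbb E_1^{-w}[e^{-Z_n};\,Z_n\ge L].$$
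Apply (21) from both $w$ and $-w$. The two resulting lower bounds add up to the upper bound of Lemma 9. Consequently,
$$\mathbb E_1^w[e^{-Z_n};\,Z_n\ge L]\sim e^{-z_n},\qquad\mathbb P_1^w(Z_n\le-L)\sim e^{-w}e^{-z_n},\qquad\mathbb P_1^w(|Z_n|<L)=o(e^{-z_n}).$$
The integrand in (4) is $\min\{1,\kappa_ue^{-Z_n}\}$. It equals $\kappa_ue^{-Z_n}$ on $\{Z_n\ge L\}$ and $1$ on $\{Z_n\le-L\}$. Hence
$$e_n(u)\sim\pi_0(1)\,(\kappa_u+\ell_0/\kappa_u)\,e^{-z_n},$$
which is the stated formula. ∎

***Proof of Corollary 5:***

By Theorems 3 and 4, $e_n(u)/e_n^*\to(\kappa_u+1/\kappa_u)/\kappa$. The infimum over $\kappa_u\in(\kappa,\infty)$ is $2/\kappa$ if $\kappa\le1$, and $1+\kappa^{-2}$ if $\kappa\ge1$. ∎

***Proof of Corollary 6:***

Here $\lambda=d\,y$. Put $s=t/d-d/2$. Since $G_1(t)\le e^{-t}G_2(t)$, (3) gives
$$\psi(t)\sim G_2(t)\sim\frac{e^{-s^2/2}}{s\sqrt{2\pi}}\qquad(t\to\infty).$$
Therefore
$$T(t):=\int_0^t\frac{dv}{\psi(v)}\sim d\sqrt{2\pi}\,e^{s^2/2}.$$
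Also,
$$1\le T(z_{k+1})-T(z_k)\le\frac{\psi(z_k)}{\psi(z_{k+1})}.$$
The last ratio tends to $1$, because $z_k(z_{k+1}-z_k)=z_k\psi(z_k)\to0$. Thus $T(z_n)\sim n$, and $(z_n/d-d/2)^2=2\log n+O(1)$. Taking square roots gives the formula for $z_n$, and Theorem 3 gives the formula for $e_n^*$. ∎
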